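# NECESSARY CONDITIONS IN THE BOLZA PROBLEM FROM A SUM OF SQUARES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Janković's necessary conditions for weak optimality in the Bolza problem with continuously differentiable data, continuous controls, variable endpoints, and finitely many equality and inequality constraints. The conditions include the equation $dH/dt=H_t$, and no normality is assumed. For each prospective multiplier, the amounts by which the conditions fail are used as a variation of the optimal process. One application of the finite-dimensional multiplier rule to this family shows that, for some multiplier, the squares of these amounts add up to zero.

*AMS Subject Classification (2020):* Primary 49K15; Secondary 49K05.
*Key Words:* Bolza problem, weak optimality, multiplier rule, Gram matrix.

## 1. Introduction

We first recall the problem and the main theorem of [6], and then compare our proof with earlier ones. Elements of $R^n$ are columns, elements of $R^{n*}$ are rows, norms are Euclidean, and "smooth" means continuously differentiable.

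The data are open sets $V\subset R\times R^n\times R^r$ and $W\subset R\times R^n\times R\times R^n$, and continuous maps
$$f:V\to R^n,\qquad L:V\to R^{m+1},\qquad l:W\to R^{m+1}.$$
A *process* $\pi=(x(\cdot),u(\cdot),t_0,t_1)$ consists of numbers $t_0<t_1$, a smooth function $x:[t_0,t_1]\to R^n$ and a continuous function $u:[t_0,t_1]\to R^r$, such that $(t,x(t),u(t))\in V$ for all $t$ and $(t_0,x(t_0),t_1,x(t_1))\in W$. The Bolza functionals $B_0,\dots,B_m$ are the components of
$$B(\pi)=\int_{t_0}^{t_1}L(t,x(t),u(t))\,dt+l(t_0,x(t_0),t_1,x(t_1)).$$
The problem is
$$
\begin{aligned}
B_0(\pi)\to\inf;\qquad &B_i(\pi)\le 0,\quad i=1,\dots,k,\\
&B_i(\pi)=0,\quad i=k+1,\dots,m,\\
&\dot x(t)=f(t,x(t),u(t)),\quad t\in[t_0,t_1].
\end{aligned}
$$
A process that meets these constraints is *admissible*. An admissible process $\hat\pi=(\hat x(\cdot),\hat u(\cdot),\hat t_0,\hat t_1)$ is *weakly optimal* if, for some $\varepsilon>0$, we have $B_0(\pi)\ge B_0(\hat\pi)$ for every admissible $\pi$ that is $\varepsilon$-*close* to $\hat\pi$. Closeness means that
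$$|t_0-\hat t_0|<\varepsilon,\quad |t_1-\hat t_1|<\varepsilon,\quad \|x(t)-\hat x(t)\|<\varepsilon,\quad \|u(t)-\hat u(t)\|<\varepsilon$$
for all $t\in[t_0,t_1]\cap[\hat t_0,\hat t_1]$.

For $p\in R^{n*}$ and $\lambda\in R^{m+1*}$ put
$$H(t,x,u,p,\lambda)=pf(t,x,u)-\lambda L(t,x,u),\qquad h(t_0,x_0,t_1,x_1,\lambda)=\lambda l(t_0,x_0,t_1,x_1).$$

**Theorem** (Janković [6]). *Suppose that $f$, $L$, $l$ are continuously differentiable and that $\hat\pi$ is weakly optimal. Write $I=[\hat t_0,\hat t_1]$. Then there are $\hat\lambda=(\hat\lambda_0,\dots,\hat\lambda_m)\ne0$ and a smooth function $\hat p:I\to R^{n*}$ for which*
$$
\begin{array}{ll}
(1)\ \ \hat\lambda_i\ge0,\quad i=0,\dots,k; & (6)\ \ \hat p(\hat t_0)=\hat h_{x_0};\\
(2)\ \ \hat\lambda_i\hat B_i=0,\quad i=1,\dots,k; & (7)\ \ \hat p(\hat t_1)=-\hat h_{x_1};\\
(3)\ \ \hat H_u(t)=0,\quad t\in I; & (8)\ \ \hat H(\hat t_0)=-\hat h_{t_0};\\
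(4)\ \ \frac{d}{dt}\hat p(t)=-\hat H_x(t),\quad t\in I;\qquad & (9)\ \ \hat H(\hat t_1)=\hat h_{t_1}.\\
(5)\ \ \frac{d}{dt}\hat H(t)=\hat H_t(t),\quad t\in I; &
\end{array}
$$

*Remark.* A hat indicates evaluation along $\hat\pi$, with $p=\hat p(t)$ and $\lambda=\hat\lambda$ where these arguments occur. For instance, $\hat H(t)=H(t,\hat x(t),\hat u(t),\hat p(t),\hat\lambda)$. Since $\hat u$ is only continuous, the differentiability of $\hat H$ is part of assertion (5).

The proof in [6] passes to a Mayer problem, changes the time variable, and invokes the Lagrange principle in Banach spaces [1, §3.2], which rests on Lyusternik's theorem and on infinite-dimensional separation. It then identifies a multiplier in the dual of a space of continuous functions and extracts the conditions from three separate variational equations.

There are also proofs with finite-dimensional multipliers. One can work with the end-point map on a Banach space of controls, as in [12, §2.2.2], or with arbitrary finite-parameter families of variations, as in Bliss [2]. In the second approach a further argument must supply one multiplier for all variations. In both, the pointwise conditions are then deduced from integral identities. The elementary proofs of the maximum principle by Korytowski [8] and by Dmitruk and Osmolovskii [4] apply the finite-dimensional multiplier rule to packets of needle variations. In [4] this involves an extension to negative needle widths and a compactness argument over all packets. The maximum principle has a stronger conclusion, but it assumes optimality in a larger class of processes.

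Our proof uses one explicit family with $m+1$ parameters, and obtains (3)–(9) from one integration by parts. It needs no Mayer reduction, no calculus in function spaces, no separation theorem, no rank or compactness argument over families of variations, and no fundamental lemma of the calculus of variations. Beyond calculus, we quote only textbook facts on the Cauchy problem for ordinary differential equations. The finite-dimensional multiplier rule is proved in one paragraph, by McShane's argument [10].

Several other ingredients are also known. Time is treated as a state variable, as in [6]. This device and the adjoint variable of time (our $-E$) are standard in the work of Dubovitskii and Milyutin; see [4]. Varying a process along the errors in the optimality conditions is the idea of the numerical gradient methods [3, 11]. It leads to a Gram matrix like Kalman's controllability Gramian [7]. Zhang and Gao [13] derive optimality conditions from such a gradient scheme, assuming controllability in order to invert that matrix. Our contribution, which we have not seen elsewhere, is to parametrize a family of processes by the prospective multipliers themselves and to apply the multiplier rule to that family. No Gram matrix has to be inverted, so inequalities and abnormal problems need no separate treatment.

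## 2. Proof of the theorem

We use the global solvability of linear differential equations with continuous coefficients, and the following two facts.

**(A) Dependence on parameters** [5, Ch. V, Theorems 2.1 and 3.1]. *Let $g(s,x,a)$, $g_x$ and $g_a$ be continuous on a relatively open subset of $I\times R^n\times R^d$, and let $\xi(a)$ be smooth. Suppose that the problem $\dot x=g(s,x,a)$, $x(\hat t_0)=\xi(a)$ has a solution on $I$ for $a=0$. Then it has a unique solution $x(s,a)$ on $I$ for all $a$ near $0$. The functions $x$, $\partial_ax$ and $\partial_a\dot x$ are continuous in $(s,a)$, and $\partial_a\dot x=\partial_s\partial_ax$.*

(To obtain the open domain used in [5], extend $g$ by replacing $s$ with the nearest point of $I$.)

**(B) The Fritz John rule** [9, 10]. *Let $F=(F_0,\dots,F_m)^T$ be smooth near $0\in R^d$, and let $0$ be a local solution of*
$$F_0(a)\to\inf;\qquad F_i(a)\le0\quad(1\le i\le k),\qquad F_i(a)=0\quad(k<i\le m).\tag{10}$$
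*Then there is a row $\lambda\ne0$ with $\lambda F'(0)=0$, with $\lambda_i\ge0$ for $0\le i\le k$, and with $\lambda_iF_i(0)=0$ for $1\le i\le k$.*

A proof of (B) is given at the end of this section.

*The residuals.* For every $\lambda\in R^{m+1*}$ let $p^\lambda:I\to R^{n*}$ solve the linear problem
$$\dot p^\lambda=-p^\lambda\hat f_x+\lambda\hat L_x,\qquad p^\lambda(\hat t_1)=-\lambda\hat l_{x_1}.\tag{11}$$
A superscript $\lambda$ on $H$ or on one of its partial derivatives means evaluation at $(s,\hat x(s),\hat u(s),p^\lambda(s),\lambda)$, $s\in I$. Thus $\dot p^\lambda=-H_x^\lambda$. Define the smooth function $E^\lambda:I\to R$ by
$$\dot E^\lambda=H_t^\lambda,\qquad E^\lambda(\hat t_1)=\lambda\hat l_{t_1},\tag{12}$$
and introduce the four *residuals*
$$
\begin{aligned}
\alpha^\lambda&=\lambda\hat l_{t_0}+E^\lambda(\hat t_0), &\qquad v^\lambda(s)&=E^\lambda(s)-H^\lambda(s),\\
\beta^\lambda&=\big(\lambda\hat l_{x_0}-p^\lambda(\hat t_0)\big)^T, & w^\lambda(s)&=-H_u^\lambda(s)^T.
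\end{aligned}
$$
They are linear in $\lambda$, and $v^\lambda$, $w^\lambda$ are continuous on $I$.

If all four vanish, then $\lambda$ and $p^\lambda$ satisfy (3)–(9). Indeed, (11) gives (4) and (7), $w^\lambda=0$ is (3), and $\beta^\lambda=0$ is (6). The equality $v^\lambda=0$ says that $H^\lambda$ coincides with the smooth function $E^\lambda$. Hence (12) gives (5) and (9), and $\alpha^\lambda=0$ gives (8). So it suffices to find $\lambda\neq0$ that satisfies (1) and (2) and has zero residuals.

*The residuals as variations.* For $a\in R^{m+1*}$ near $0$ and $s\in I$ set
$$z(s,a)=s+\alpha^a+\int_{\hat t_0}^{s}v^a(\sigma)\,d\sigma,\qquad u(s,a)=\hat u(s)+w^a(s),\tag{13}$$
and let $x(s,a)$ solve
$$\dot x=\dot z\,f(z,x,u),\qquad x(\hat t_0,a)=\hat x(\hat t_0)+\beta^a,\tag{14}$$
where the dot denotes $\partial/\partial s$. The functions $z$, $\dot z$, $u$ are affine in $a$, with coefficients continuous in $s$, and $\hat x$ solves (14) for $a=0$. Therefore (A) applies. As $a\to0$, we have $(z,\dot z,x,u)\to(s,1,\hat x(s),\hat u(s))$ uniformly on $I$.

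For small $a$, then, $\dot z>0$, and we may take $t=z(s,a)$ as the time variable. Suppressing the argument $a$, we get a process
$$\pi_a=\big(x\circ z^{-1},\ u\circ z^{-1},\ z(\hat t_0),\ z(\hat t_1)\big),\qquad \pi_0=\hat\pi,$$
which satisfies $dx/dt=f(t,x,u)$ by (14). It is $\varepsilon$-close to $\hat\pi$ for small $a$. Indeed, its end times tend to $\hat t_0$ and $\hat t_1$, and whenever $t=z(s,a)\in I$,
$$\|u(s,a)-\hat u(t)\|\le\|u(s,a)-\hat u(s)\|+\|\hat u(s)-\hat u(z(s,a))\|.$$
The right side tends to $0$ uniformly, because $\hat u$ is uniformly continuous. The same estimate applies to $x$.

Put $F(a)=B(\pi_a)$. The substitution $t=z(s,a)$ gives
$$F(a)=\int_I\dot z\,L(z,x,u)\,ds+l\big(z(\hat t_0),x(\hat t_0),z(\hat t_1),x(\hat t_1)\big),$$
so $F$ is smooth near $0$ by (A). By weak optimality, $0$ is a local solution of (10). Now (B) provides $\lambda\ne0$ that satisfies (1), (2) and $\lambda F'(0)=0$.

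*The sum of squares.* Fix this $\lambda$. By (14) and the definition of $H$,
$$\lambda F(a)=\int_I\big[p^\lambda\dot x-\dot z\,H(z,x,u,p^\lambda,\lambda)\big]ds+\lambda l\big(z(\hat t_0),x(\hat t_0),z(\hat t_1),x(\hat t_1)\big).\tag{15}$$
We differentiate with respect to $a$ *in the direction of $\lambda$ itself*. That is, we put $a=\theta\lambda$ and write $\delta$ for $d/d\theta$ at $\theta=0$. By (11) and (12), the derivative of the integrand is
$$
\begin{aligned}
&p^\lambda\delta\dot x-H_x^\lambda\,\delta x-H_t^\lambda\,\delta z-H^\lambda\delta\dot z-H_u^\lambda\,\delta u\\
&\qquad=\frac{d}{ds}\big(p^\lambda\delta x-E^\lambda\delta z\big)+v^\lambda\delta\dot z+(w^\lambda)^T\delta u .
\end{aligned}
$$
Integrate this over $I$ and add the derivative of the last term of (15). The terms at $\hat t_1$ cancel by the terminal conditions in (11) and (12), and there remains
$$\delta(\lambda F)=\alpha^\lambda\delta z(\hat t_0)+(\beta^\lambda)^T\delta x(\hat t_0)+\int_I\big[v^\lambda\delta\dot z+(w^\lambda)^T\delta u\big]ds.$$
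The left side is zero, since $\lambda F'(0)=0$. By (13), (14) and the linearity of the residuals,
$$\delta z(\hat t_0)=\alpha^\lambda,\qquad\delta x(\hat t_0)=\beta^\lambda,\qquad\delta\dot z=v^\lambda,\qquad\delta u=w^\lambda.$$
Consequently
$$0=(\alpha^\lambda)^2+\|\beta^\lambda\|^2+\int_I\big[(v^\lambda)^2+\|w^\lambda\|^2\big]ds.$$
As $v^\lambda$ and $w^\lambda$ are continuous, all four residuals vanish. The theorem holds with $\hat\lambda=\lambda$ and $\hat p=p^\lambda$. $\Box$

*Proof of* (B), following [10]. Take a closed ball $K$ about $0$, inside the open set where $F$ is smooth, such that $0$ solves (10) in $K$. Put $G_i=\max(F_i,0)$ for $1\le i\le k$ and $G_i=F_i$ for $i>k$. For $j=1,2,\dots$ let $a_j$ minimize
$$F_0(a)+\|a\|^2+j\sum_{i=1}^mG_i(a)^2$$
over $K$. The minimum is at most $F_0(0)$, and $F_0$ is bounded on $K$. Hence every limit point $\bar a$ of $(a_j)$ satisfies the constraints of (10) and the inequality $F_0(\bar a)+\|\bar a\|^2\le F_0(0)$, which forces $\bar a=0$. Thus $a_j\to0$. For large $j$ the point $a_j$ is interior to $K$, and so
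$$\mu_jF'(a_j)=-2a_j^T,\qquad\text{where}\quad\mu_j=\big(1,\,2jG_1(a_j),\,\dots,\,2jG_m(a_j)\big).$$
Let $\lambda$ be a limit point of the unit vectors $\mu_j/\|\mu_j\|$. Since $\|\mu_j\|\ge1$, we get $\lambda F'(0)=0$, and clearly $\lambda_0,\dots,\lambda_k\ge0$. If $F_i(0)<0$ for some $1\le i\le k$, then $G_i(a_j)=0$ for large $j$, so $\lambda_i=0$. $\Box$

## 3. Application to the simplest problem

For completeness we recover the classical consequence drawn in [6, §3], by the same specialization. Now $L$ is a smooth scalar function on an open set $V\subset R^3$, and the problem is
$$\int_{\hat t_0}^{\hat t_1}L(t,x(t),\dot x(t))\,dt\to\inf;\qquad x(\hat t_0)=\hat x_0,\quad x(\hat t_1)=\hat x_1,\tag{16}$$
over smooth functions with $(t,x(t),\dot x(t))\in V$. A *weak minimizer* is a local minimizer in the $C^1$ norm.

In the setting of Section 1 take $f=u$, $k=0$ and $m=4$. Let $B_0$ be the integral of $L(t,x,u)$, and let $B_1,\dots,B_4$ be
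$$x(t_0)-\hat x_0,\qquad x(t_1)-\hat x_1,\qquad t_0-\hat t_0,\qquad t_1-\hat t_1.$$
A weak minimizer $\hat x$ of (16) gives a weakly optimal process with $\hat u=\dot{\hat x}$. Here $H=pu-\lambda_0L$, so (3) yields
$$\hat p=\hat\lambda_0\hat L_{\dot x},\qquad \hat H=\hat\lambda_0\big(\hat L_{\dot x}\dot{\hat x}-\hat L\big).$$
By (6)–(9),
$$(\hat\lambda_1,\dots,\hat\lambda_4)=\big(\hat p(\hat t_0),\,-\hat p(\hat t_1),\,-\hat H(\hat t_0),\,\hat H(\hat t_1)\big),$$
so $\hat\lambda_0=0$ would imply $\hat\lambda=0$. We may therefore divide (4) and (5) by $\hat\lambda_0$, with the following result.

**Theorem** [6]. *If $L$ is continuously differentiable and $\hat x$ is a smooth weak minimizer of* (16), *then on $[\hat t_0,\hat t_1]$*
$$\frac{d}{dt}\hat L_{\dot x}(t)=\hat L_x(t),\qquad \frac{d}{dt}\big[\hat L_{\dot x}(t)\dot{\hat x}(t)-\hat L(t)\big]=-\hat L_t(t).$$
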